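# The Approximation Threshold of Satisficing Project Selection over a Matroid with Nonnegative Factor Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the selection of projects to maximize the entropic satisficing measure. Returns are additive, and are correlated through independent factors with finitely many outcomes. Hall, Long, Qi and Sim show that this problem is NP-hard under a uniform matroid. We determine its exact approximation threshold when the factor coefficients are nonnegative. With each factor distribution we associate an explicit number $\gamma$. Under any matroid constraint, a deterministic polynomial time algorithm achieves ratio $(1+\epsilon)\gamma$ without lowering the target return. Every ratio below $\gamma$ is NP-hard to achieve, even with zero-one coefficients and a uniform matroid. For a two-point factor, $\gamma=2$ if and only if the bad outcome has probability at least one half. Among known distributions whose worst outcome has probability at least $p$, the largest threshold is $(1/4+o(1))\ln(1/p)/\ln\ln(1/p)$ as $p\to0$. With coefficients of both signs, no finite ratio is possible unless P = NP. For that case, with known distributions and a uniform matroid, we give an additive guarantee on the certainty equivalent whose constant is best possible unless P = NP.

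*Key words and phrases:* project selection; satisficing; correlated returns; approximation algorithms; hardness of approximation.

## 1 Introduction

The projects available to a company often depend on the same markets, technologies and suppliers. The risk of a portfolio then cannot be assessed one project at a time, and finding the best portfolio is intractable. It is therefore important to know how close to the best portfolio an efficient procedure can come.

Brown and Sim (2009) introduce satisficing measures. The entropic satisficing measure of a return is the largest risk aversion at which its certainty equivalent still meets a target. For a known distribution and a zero target, it is the reciprocal of the riskiness index of Aumann and Serrano (2008).

Hall et al. (2009, 2015) apply this criterion to project selection. Theorem 1 of Hall et al. (2009) shows that correlation alone makes the problem NP-hard, with no interactions between projects and only a cardinality constraint. Their reduction uses one factor, large numbers, and coefficients of both signs that allow risks to cancel. It does not address projects that respond to each factor in the same direction, as do those in their computational study. Their cutting plane algorithm has no polynomial time bound, and their heuristic has no performance guarantee. We know of no later approximation guarantee for the correlated problem.

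The closest techniques come from Makarychev and Sviridenko (2018), who minimize sums of convex functions of nonnegative loads, including over matroid bases, by using a Poisson decoupling inequality. Paccagnan and Gairing (2021) obtain tight Poisson ratios for congestion games. Dudycz et al. (2020) and Barman et al. (2021) do so for concave coverage. Their reductions, like ours, descend from Feige (1998). Sviridenko et al. (2017) show that the linear part of a submodular objective can be preserved almost without loss.

Applied here, such results lose a multiple of the risk premium, or of another part of the certainty equivalent. That does not give a guarantee for the satisficing measure. The risk premium of a bounded return tends to a finite limit as risk aversion grows. Hence, no fixed proportional reduction in risk aversion makes up for even a one percent error in that premium. Rounding the coefficients or sampling the objective causes the same difficulty.

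In this paper, we replace the NP-hardness result by matching upper and lower bounds. Throughout, there are no interactions and the factors have finitely many outcomes. For nonnegative coefficients, Theorem 1 shows that every ratio below an explicit threshold $\gamma$ is NP-hard to achieve, for each fixed factor distribution. Theorem 2 achieves ratio $(1+\epsilon)\gamma$ under any matroid. Its relaxation and rounding use mean-preserving discretization, whose error can be charged to the risk aversion parameter instead of the target. Both theorems allow ambiguity over a finite list of distributions, provided in Theorem 2 that $\gamma$ is finite.

Section 2 defines the model and the threshold. Section 3 proves the lower bound. Section 4 gives the algorithm, and extends it to a budget that may be slightly exceeded. Section 5 evaluates the threshold. Section 6 treats coefficients of both signs, and Section 7 concludes.

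## 2 Satisficing Model and Its Threshold

Project $i\in N=\{1,\dots,n\}$ has return $\tilde r_i=r_i^0+\sum_{k=1}^K r_i^k\tilde z_k$. A portfolio $S\subseteq N$ has return $\tilde\pi(S)=\sum_{i\in S}\tilde r_i$, and we write $y_k(S)=\sum_{i\in S}r_i^k$ for $k=0,\dots,K$. We call $r_i^1,\dots,r_i^K$ the *coefficients*. The intercepts $r_i^0$ may always have either sign.

The factors $\tilde z_k$ are independent, and each takes finitely many values. The distribution of each factor is chosen separately from an explicit list. We call it *known* if the list has one member. All data are rational. For a target $\tau$ and a family $\mathcal S$ of feasible portfolios, let

$$C_\alpha(\tilde v)=-\frac1\alpha\ln\max_{\mathbb P}\mathbb E_{\mathbb P}\,e^{-\alpha\tilde v},\qquad \rho(S)=\sup\{\alpha>0:C_\alpha(\tilde\pi(S))\ge\tau\},\qquad \rho^*=\max_{S\in\mathcal S}\rho(S),$$

where $\sup\emptyset=0$. An algorithm has *ratio* $\gamma$ if it always finds $S\in\mathcal S$ with $\rho(S)\ge\rho^*/\gamma$.

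We work with the risk tolerance $\theta=1/\alpha$. For a factor $\tilde z$, let $f(y,\theta)=C_{1/\theta}(y\tilde z)$, and let $f_k$ be this function for $\tilde z_k$. It is concave and Lipschitz in $y$, with $f(0,\theta)=0$ and $f(cy,c\theta)=cf(y,\theta)$ for $c>0$. Consequently, it is also concave and nondecreasing in $\theta$. By independence, as in Lemma 2 of Hall et al. (2009),

$$V(S,\theta):=C_{1/\theta}(\tilde\pi(S))=y_0(S)+\sum_{k=1}^K f_k(y_k(S),\theta).$$

By factoring out the largest exponential, these functions can be evaluated within $\delta$ in time polynomial in the size of the data and $\log(1/\delta)$.

Let $P_\lambda$ denote a Poisson variable with mean $\lambda$, independent of all other variables, and let $P=P_1$.

**Definition 1** *The threshold of a factor $\tilde z$ is*

$$\gamma(\tilde z)=\inf\{\beta\ge1:\ \mathbb E f(Py,\beta)\ge f(y,1)\ \text{ for all }y\ge0\},\qquad\inf\emptyset=\infty.$$

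From homogeneity and monotonicity,

$$\mathbb E f(Py,\beta\theta)\ge f(y,\theta)\qquad\text{for all }\beta>\gamma(\tilde z),\ y\ge0,\ \theta>0.\tag{1}$$

Both of our bounds use a standard comparison. Let $\mathcal L$ be the set of concave Lipschitz functions on $[0,\infty)$ that vanish at zero. For a finitely supported measure $\nu$ on $[0,\infty)$, let $Z_\nu=\sum_a aP_{\nu(a)}$, with independent terms.

**Lemma 1** *If $\int\phi\,d\nu\ge\int\phi\,d\nu'$ for all $\phi\in\mathcal L$, then $\mathbb E\phi(Z_\nu)\ge\mathbb E\phi(Z_{\nu'})$ for all $\phi\in\mathcal L$.*

Proof. Let $Z^t=Z_{t\nu+(1-t)\nu'}$ and $\phi_t(a)=\mathbb E[\phi(Z^t+a)-\phi(Z^t)]$. Then $\phi_t\in\mathcal L$. Differentiating the Poisson probabilities gives $\frac{d}{dt}\mathbb E\phi(Z^t)=\int\phi_t\,d(\nu-\nu')\ge0$. $\square$

## 3 Complexity of the Satisficing Model

We first bound a concave function of a sum of variables that are rarely positive.

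**Lemma 2** *Let $Y$ have mean $\lambda$ and be a finite sum of independent, bounded, nonnegative integer variables $N_b$, each with $\Pr(N_b>0)\le p$. If $\psi\in\mathcal L$ has Lipschitz constant $\ell$, then $\mathbb E\psi(Y)\le\mathbb E\psi(P_\lambda)+\ell p\lambda$.*

Proof. Let $p_b=\Pr(N_b>0)$, and discard terms with $p_b=0$. Write $N_b=\sum_{j=1}^{X_b}J_{bj}$, where $X_b$ is Bernoulli with mean $p_b$ and the $J_{bj}$ are independent copies of $N_b$ conditioned to be positive.

Couple $X_b$ with a Poisson variable $Q_b$ of the same mean, so that $Q_b\ge1$ implies $X_b=1$. Then $\mathbb E|X_b-Q_b|=2(e^{-p_b}-1+p_b)\le p_b^2$. Hence $Z=\sum_b\sum_{j=1}^{Q_b}J_{bj}$ satisfies $\mathbb E|Y-Z|\le\sum_bp_b\,\mathbb EN_b\le p\lambda$.

Moreover, $Z$ is distributed as $Z_\nu$ for a measure $\nu$ on the positive integers with $\int a\,d\nu=\lambda$. Every $\phi\in\mathcal L$ has $\phi(a)\le a\phi(1)$ for $a\ge1$, so $\int\phi\,d\nu\le\lambda\phi(1)$. Lemma 1 gives $\mathbb E\psi(Z)\le\mathbb E\psi(P_\lambda)$. $\square$

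**Lemma 3** *Fix a factor $\tilde z$ and $\theta>0$ such that $g=f(\cdot,\theta)$ is not linear on the nonnegative integers. Fix $c>\mathbb Eg(P)$. There are rationals $r$ and $\tau_0<r+c$ with the following property. Consider instances in which the factors are independent copies of $\tilde z$ and $\tilde r_i=\sum_{k\in T_i}(r+\tilde z_k)$, for sets $T_i$ of equal constant size. Given such an instance and an integer $m$, it is NP-hard to distinguish between:*

*(Yes) some portfolio $S$ of $m$ projects has $y_k(S)=1$ for $k=1,\dots,K$;*

*(No) every portfolio $S\subseteq N$ has $V(S,\theta)<\tau_0K$.*

Proof. We reduce from the following problem.

**Label Cover:** We are given a simple bipartite graph with sides $U$ and $W$, alphabets $A$ and $B$, and a map $\pi_{uw}:A\to B$ for each edge. A labeling $\sigma$ satisfies edge $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. Decide whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\delta$ of them.

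For each fixed $\delta>0$ this problem is NP-hard, with constant alphabets and with each side regular of constant degree (Arora et al. 1998, Raz 1998, Feige 1998). Let $d$ be the degree in $W$.

*Constants.* Let $g_\infty=\lim_{y\to\infty}g(y)/y$ and $r_0=-\mathbb E[g(P+1)-g(P)]$. The increments of $g$ are nonincreasing, tend to $g_\infty$, and are not all equal. Hence $r_0<-g_\infty$. Define

$$\Psi(r)=\sup_{\lambda\ge0}\{r\lambda+\mathbb Eg(P_\lambda)\}\ge0.$$

This function is convex, and by Jensen's inequality it is finite for $r<-g_\infty$. It is therefore continuous at $r_0$. At $r=r_0$, the expression in braces is concave in $\lambda$ with zero derivative at $\lambda=1$. Thus $\Psi(r_0)=r_0+\mathbb Eg(P)<r_0+c$.

We can therefore choose rationals $r<-g_\infty$ and $\tau_0$ with $\Psi(r)<\tau_0<r+c$. Let $\psi(y)=ry+g(y)$, with Lipschitz constant $\ell$. Choose $M$ such that $\psi\le0$ on $[M,\infty)$. Finally, choose $\delta$ such that $\Psi(r)+\ell M^{3/2}\sqrt\delta<\tau_0$.

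*Construction.* The projects are the pairs $(u,a)\in U\times A$, and $m=|U|$. There is a factor $(w,h)$ for each $w\in W$ and each function $h$ from $B$ to the neighbors of $w$. Thus $K=|W|d^{|B|}$. The set $T_{(u,a)}$ contains $(w,h)$ if $uw$ is an edge and $h(\pi_{uw}(a))=u$. Its size is $d^{|B|-1}$ times the degree of $u$.

*Yes case.* If $\sigma$ satisfies all edges, select the projects $(u,\sigma(u))$. Exactly one of them contains factor $(w,h)$, namely the one with $u=h(\sigma(w))$.

*No case.* Fix any $S$, and let $S_u=\{a:(u,a)\in S\}$. Let $\lambda_w$ be the average of $|S_u|$ over the neighbors of $w$. Choose $b_w\in B$ to maximize the fraction of neighbors $u$ with $b_w\in\pi_{uw}(S_u)$, and call this fraction $p_w$.

Label $w$ with $b_w$, and label $u$ with a random member of $S_u$ if that set is nonempty. By the Cauchy–Schwarz inequality, the expected fraction of satisfied edges at $w$ is at least $p_w^2/\lambda_w$, where $0/0=0$. Hence, for uniformly random $w$, we have $\mathbb E_w[p_w^2/\lambda_w]\le\delta$.

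Now fix $w$, and choose $h$ uniformly. The exposure of $S$ to factor $(w,h)$ is

$$Y_w=\sum_{b\in B}N_b,\qquad N_b=|\{a\in S_{h(b)}:\pi_{h(b)w}(a)=b\}|.$$

The $N_b$ are independent, $\Pr(N_b>0)\le p_w$, and $\mathbb EY_w=\lambda_w$. If $\lambda_w>M$, then $\mathbb E\psi(Y_w)\le\psi(\lambda_w)\le0\le\Psi(r)$. Otherwise, Lemma 2 gives

$$\mathbb E\psi(Y_w)\le\Psi(r)+\ell p_w\lambda_w\le\Psi(r)+\ell M^{3/2}p_w/\sqrt{\lambda_w}.$$

Averaging over $w$ yields $V(S,\theta)/K\le\Psi(r)+\ell M^{3/2}\sqrt\delta<\tau_0$. $\square$

**Theorem 1** *Fix any factor $\tilde z$ and any $\beta$ with $1\le\beta<\gamma(\tilde z)$. For some constant $\alpha>0$, it is strongly NP-hard to distinguish $\rho^*\ge\alpha$ from $\rho^*<\alpha/\beta$. No polynomial time algorithm has ratio $\beta$ unless P = NP. This holds even if the factors are independent copies of $\tilde z$, all coefficients are 0 or 1, and all intercepts are equal. It holds both under a uniform matroid and with no constraint.*

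Proof. By increasing $\beta$ slightly, we may assume that it is rational. From Definition 1, homogeneity and continuity, there is a rational $\theta>0$ with $\mathbb Ef(P,\beta\theta)<f(1,\theta)=:c$. The function $g=f(\cdot,\beta\theta)$ is not linear on the integers, since otherwise $\mathbb Eg(P)=g(1)\ge c$.

Apply Lemma 3 at tolerance $\beta\theta$. Set $\alpha=1/\theta$ and $\tau=\tau_1K$, for a rational $\tau_1\in(\tau_0,r+c)$. In the Yes case, some portfolio of $m$ projects has $V(S,\theta)=(r+c)K>\tau$. In the No case, every portfolio has $V(S,\beta\theta)<\tau_0K$, and so $\rho(S)<\alpha/\beta$.

In the Yes case, an algorithm with ratio $\beta$ returns $S$ with $V(S,\beta\theta)\ge\tau_1K$. Numerical evaluation then separates the two cases. $\square$

## 4 Algorithm for Nonnegative Coefficients

In this section, all coefficients are nonnegative, and $\mathcal S$ consists of the bases of a matroid given by an independence oracle. Independent sets reduce to bases by adding dummy projects with zero return and truncating to the original rank. We assume that some coefficient is positive, since otherwise the greedy algorithm is optimal.

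The following observation converts a mean-preserving error in an exposure into a change of tolerance.

**Lemma 4** *If $\kappa\ge1$ and $Y\in[0,\kappa y]$ has mean $y$, then $f(y,\theta)\le\mathbb Ef(Y,\kappa\theta)\le f(y,\kappa\theta)$.*

Proof. Assume $y>0$. Concavity and homogeneity give $f(Y,\kappa\theta)\ge\frac{Y}{\kappa y}f(\kappa y,\kappa\theta)=\frac Yyf(y,\theta)$. Taking expectations proves the first inequality. The second is Jensen's inequality. $\square$

The next lemma is a variant of the decoupling inequality of Makarychev and Sviridenko (2018). Its hypothesis involves only the distribution of total exposure, so our relaxation needs no variables for subsets of projects.

**Lemma 5** *Let $a_i\ge0$, and let $X_i$ be independent Bernoulli variables with means $x_i$. Suppose that $Y\ge0$ has finite support, $\mathbb EY=\sum_ix_ia_i$, and $\mathbb E\min\{Y,s\}\le\sum_ix_i\min\{a_i,s\}$ for all $s\ge0$. Then $\mathbb E\phi(\sum_ia_iX_i)\ge\mathbb E\phi(PY)$ for all $\phi\in\mathcal L$.*

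Proof. Let $\nu$ place mass $x_i$ at $a_i$ for each $i$, and let $\nu'$ be the distribution of $Y$. On a finite set, each member of $\mathcal L$ equals a linear function plus a nonnegative combination of functions $\min\{\cdot,s\}$. Hence the hypothesis of Lemma 1 holds, and

$$\mathbb E\phi\Big(\sum_ia_iX_i\Big)\ge\mathbb E\phi(Z_\nu)\ge\mathbb E\phi(Z_{\nu'})=\mathbb E\phi\Big(\sum_{j=1}^PY_j\Big)\ge\mathbb E\phi(PY),$$

where the $Y_j$ are independent copies of $Y$.

For the first inequality, replace each $X_i$ in turn by $P_{x_i}$. This cannot increase the expectation, because on the nonnegative integers a concave function lies on or below the line through its values at 0 and 1. For the last inequality, condition on $P=q\ge1$ and use $\phi(\sum_jY_j)\ge\frac1q\sum_j\phi(qY_j)$. $\square$

Fix $\epsilon\in(0,1]$, and let $\eta=\epsilon/(2(n^3+1))$ and $\kappa=(1+\eta)^n<2$. Let $a$ be the smallest positive coefficient. The grid $G$ consists of 0 and the points $a(1+\eta)^j$, $j=0,1,\dots$, up to the first that reaches $2\max_{k\ge1}y_k(N)$. It has polynomial size. For $y\in\{0\}\cup[a,\max G]$, let $\langle y\rangle$ be the random rounding of $y$ to its neighboring grid points that has mean $y$. Then $\langle y\rangle\le(1+\eta)y$.

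For $x\in[0,1]^n$, let the random portfolio $X$ contain each project $i$ independently with probability $x_i$, and let $X_i$ indicate this event. Define $F(x,\theta)=\mathbb EV(X,\theta)$. To estimate $F$, let $W_{k0}=0$ and $W_{ki}=\langle W_{k,i-1}+r_i^kX_i\rangle$, and define

$$\hat F(x,\theta)=\sum_ir_i^0x_i+\sum_k\mathbb Ef_k(W_{kn},\theta).$$

The distributions of the $W_{ki}$ can be computed exactly by dynamic programming over $G$. Given $X$, the variable $W_{kn}$ has mean $y_k(X)$ and is at most $\kappa y_k(X)$. Therefore, from Lemma 4,

$$F(x,\theta)\le\hat F(x,\kappa\theta)\le F(x,\kappa\theta).\tag{2}$$

**Algorithm GridRound**

**Input:** A tolerance $\theta$, a trial ratio $\beta$, and accuracies $\epsilon$ and $\delta$. Values of $f_k$ are computed within $\delta/(2K(n^2+1))$.

1. Solve the following linear program, where $x$ lies in the base polytope and each $q_k$ is a probability vector on $G$:
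$$\begin{aligned}\max\quad&\sum_ir_i^0x_i+\sum_k\sum_{g\in G}q_{kg}f_k(g,(1+\eta)\theta)\\ \text{s.t.}\quad&\sum_gq_{kg}\,g=\sum_ix_ir_i^k,&&k=1,\dots,K,\\&\sum_gq_{kg}\min\{g,s\}\le\sum_ix_i\min\{r_i^k,s\},&&k=1,\dots,K,\ s\in G.\end{aligned}$$

2. Write $x$ as a convex combination of at most $n$ distinct bases. Set $\theta':=(1+\eta)\beta\theta$.

3. If only one base remains, output it and stop. Otherwise, let $B,B'$ be the first two bases, with weights $\lambda,\lambda'$. Find $i\in B\setminus B'$ and $j\in B'\setminus B$ such that $B-i+j$ and $B'-j+i$ are both bases.

4. Set $\theta':=\kappa\theta'$. The two exchanges change $x$ to $x+\lambda(e_j-e_i)$ and $x+\lambda'(e_i-e_j)$, respectively. Perform the one with the larger value of $\hat F(\cdot,\theta')$. Merge the two bases if they now coincide, and go to Step 3.

Steps 1 and 2 take polynomial time by the ellipsoid method (Grötschel et al. 1988). The pair in Step 3 exists by the symmetric exchange property of bases. Steps 3 and 4 adapt the swap rounding of Chekuri et al. (2010).

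**Lemma 6** *Algorithm GridRound runs in time polynomial in its input size, $1/\epsilon$ and $\log(1/\delta)$. If $\beta>\max_k\gamma(\tilde z_k)$, its output $S$ satisfies*

$$V(S,(1+\epsilon)\beta\theta)\ge\max_{T\in\mathcal S}V(T,\theta)-\delta.$$

Proof. Each exchange reduces $|B\setminus B'|$, so there are at most $n^2$ exchanges. This gives the running time. We first suppose that function values are exact.

For a base $T$, let $x$ be its incidence vector, and let $q_k$ be the distribution of $\langle y_k(T)\rangle$. This solution is feasible, since

$$\mathbb E\min\{\langle y_k(T)\rangle,s\}\le\min\{y_k(T),s\}\le\sum_{i\in T}\min\{r_i^k,s\}.$$

By Lemma 4, its objective value is at least $V(T,\theta)$.

Now let $(x,q)$ be optimal. The last constraint holds for every $s\ge0$. Indeed, between grid points its left side is linear and its right side is concave, and beyond the grid both sides equal the mean. Lemma 5 and (1) therefore show that $F(x,(1+\eta)\beta\theta)$ is at least the optimal value of the linear program.

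Since the coefficients are nonnegative, $V(\cdot,\theta')$ is submodular. Hence $F(\cdot,\theta')$ is convex in the direction $e_i-e_j$, its second derivative being $-2\,\partial^2F/\partial x_i\partial x_j\ge0$. Thus, at the old value of $\theta'$, one of the two exchanges does not decrease $F$. By (2), the chosen exchange has at least this value of $F$ at the new $\theta'$. So $F(x,\theta')$ never decreases.

At termination, $\theta'\le(1+\eta)^{n^3+1}\beta\theta\le(1+\epsilon)\beta\theta$. Finally, inexact function values lose at most $\delta/(n^2+1)$ in Step 1 and in each exchange. $\square$

We now remove the additive error, so that the target is met exactly.

**Theorem 2** *Suppose that the coefficients are nonnegative, that $\mathcal S$ consists of the bases or the independent sets of a matroid, and that $\gamma=\max_k\gamma(\tilde z_k)$ is finite. A deterministic algorithm finds $S\in\mathcal S$ with*

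$$\rho(S)\ge\frac{\rho^*}{(1+\epsilon)\gamma}$$

*in time polynomial in the input size and $1/\epsilon$. It does not need to know $\gamma$.*

Proof. Let $\underline\pi(S)$ be the smallest possible return of $S$, and let $\mu(S)$ be its smallest possible mean. Both are additive in $S$, because the coefficients are nonnegative. Let $D$ be a common denominator of $\tau$ and all $\underline\pi(\{i\})$ and $\mu(\{i\})$.

Let $p$ be the smallest positive probability in the input, and let $\Delta_k$ be the range of $\tilde z_k$. Set $R=\max\{K/p,\sum_ky_k(N)^2\Delta_k^2/8\}$ and $\Theta=2DR$. Then

$$\underline\pi(S)\le V(S,\theta)\le\underline\pi(S)+R\theta,\qquad\mu(S)-R/\theta\le V(S,\theta)\le\mu(S).\tag{3}$$

The second inequality follows by keeping only the worst outcome of each factor in the expectation. The third is Hoeffding's lemma.

A base maximizing $\underline\pi$ is found greedily. If its value reaches $\tau$, it has $\rho=\infty$ and we stop. Otherwise, call $\theta'$ a *certificate* for $S$ if $V(S,\theta')\ge\tau$. We collect certified bases in two ways.

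First, if a base maximizing $\mu$ has $\mu>\tau$, we keep it with certificate $\Theta$, which is valid by (3).

Second, let $\delta=\epsilon/(12D\Theta^2)$. Run Algorithm GridRound for all $\theta=(1+\epsilon)^j/\Theta\le4\Theta$ and $\beta=(1+\epsilon)^l\le2\Theta^2$, where $j,l\ge0$ are integers. For each output $S$, estimate $V(S,(1+\epsilon)\beta\theta)$ within $\delta$. If the estimate is at least $\tau+\delta$, keep $S$ with certificate $(1+\epsilon)\beta\theta$.

There are polynomially many runs. We return the base with the smallest certificate, or any base if none was kept.

Assume $\rho^*>0$, since otherwise there is nothing to prove. Let $S^*$ be optimal. Because $\underline\pi(S^*)\le\tau-1/D$, (3) shows that $\theta^*=1/\rho^*\ge1/\Theta$. By continuity, $V(S^*,\theta^*)\ge\tau$.

We claim that $\mu(S^*)>\tau$. Otherwise $V(S^*,\theta^*)=\mu(S^*)=\tau$. Consider a factor $k$ with $y=y_k(S^*)>0$, and let $m_k$ be its smallest mean. We have $f_k(t,\cdot)\le m_kt$ for $t\ge0$, and so $f_k(y,\theta^*)=m_ky$. For $\beta>\gamma$, inequality (1) then forces $f_k(jy,\beta\theta^*)=m_kjy$ for every integer $j\ge1$. Dividing by $jy$ and letting $j\to\infty$ shows that $m_k$ is the smallest possible value of $\tilde z_k$. Thus $\underline\pi(S^*)=\mu(S^*)=\tau$, a contradiction.

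Hence $\mu(S^*)\ge\tau+1/D$. By (3), $V(S^*,\Theta)\ge\tau+1/(2D)$, so $\theta^*\le\Theta$. Concavity on $[\theta^*,2\Theta]$ gives

$$V(S^*,(1+\epsilon)\theta^*)\ge\tau+\frac{\epsilon\theta^*}{2\Theta}\cdot\frac1{2D}\ge\tau+3\delta.$$

If $\gamma\ge\Theta^2$, the certificate $\Theta$ is at most $\gamma\theta^*$. Otherwise, some run has $(1+\epsilon)\theta^*\le\theta\le(1+\epsilon)^2\theta^*$ and $\gamma<\beta\le(1+\epsilon)\gamma$. By Lemma 6, its output has value at least $\tau+2\delta$, and so it is kept. Its certificate is at most $(1+\epsilon)^4\gamma\theta^*$. Replacing $\epsilon$ by $\epsilon/15$ completes the proof. $\square$

A budget can be handled with the guessing technique of Chekuri and Khanna (2005).

**Corollary 1** *Suppose that the coefficients are nonnegative, $\gamma$ is finite, and the only constraint is $\sum_{i\in S}c_i\le b$, where $c_i\ge0$ and $b>0$. For fixed $\epsilon\in(0,1)$, we can find in polynomial time a portfolio with cost at most $(1+3\epsilon)b$ and $\rho(S)\ge\rho^*/((1+\epsilon)\gamma)$.*

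Proof. Discard projects with $c_i>b$, and leave those with $c_i\le\epsilon b/n$ unrestricted. Divide the others into $J=\lceil\log_{1+\epsilon}(n/\epsilon)\rceil$ classes. Class $j$ has costs in $(u_j/(1+\epsilon),u_j]$, where $u_j=(1+\epsilon)^j\epsilon b/n$.

For each nonnegative integer vector $h$ with $\sum_jh_j\le J(1+2\epsilon)/\epsilon$, form the partition matroid that allows $\lfloor h_j\epsilon b/(Ju_j)\rfloor$ projects from class $j$. There are $2^{O(J/\epsilon)}$ such vectors, which is polynomial in $n$. Every independent set costs at most $(1+3\epsilon)b$.

If an optimal portfolio has $n_j$ projects in class $j$, then $\sum_jn_ju_j\le(1+\epsilon)b$. So the vector $h_j=\lceil n_ju_jJ/(\epsilon b)\rceil$ is among those considered, and it makes that portfolio independent. Apply Theorem 2 to each matroid, and return the best certified portfolio. $\square$

Some overrun is unavoidable unless P = NP. With deterministic returns, distinguishing $\rho^*=0$ from $\rho^*=\infty$ under an exact budget is the knapsack problem.

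## 5 Value of the Threshold

In this section, $\tilde z$ is nonconstant and its distribution is known. We have $f(y,\theta)=yC_{y/\theta}(\tilde z)$ for $y>0$, and $\mathbb E[P\,h(P)]=\mathbb Eh(P+1)$ for bounded $h$. Hence, the condition in Definition 1 is equivalent to

$$\mathbb E\,C_{(P+1)\alpha/\beta}(\tilde z)\ge C_\alpha(\tilde z)\qquad\text{for all }\alpha>0,\tag{4}$$

where the expectation is over $P$. In particular, increasing affine transformations of $\tilde z$ leave the threshold unchanged.

**Theorem 3** *For a nonconstant factor with known distribution, $\gamma(\tilde z)\ge2$. Equality holds if $C_\alpha(\tilde z)$ is convex in $\alpha>0$, and fails if $\tilde z$ has a negative third central moment. For a two-point factor whose smaller value has probability $p$, we have $\gamma(\tilde z)=2$ if and only if $p\ge1/2$.*

Proof. Let $\sigma^2$ and $\mu_3$ be the second and third central moments. The cumulant expansion gives $C_\alpha(\tilde z)=\mathbb E\tilde z-\sigma^2\alpha/2+\mu_3\alpha^2/6+O(\alpha^3)$. The error bound is uniform over $\alpha>0$, because $C_\alpha(\tilde z)$ is bounded. Since $\mathbb E(P+1)=2$ and $\mathbb E(P+1)^2=5$, the left side of (4) minus the right side is

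$$\frac{\sigma^2\alpha}2\Big(1-\frac2\beta\Big)+\frac{\mu_3\alpha^2}6\Big(\frac5{\beta^2}-1\Big)+O(\alpha^3).$$

Thus (4) fails for $\beta<2$. If $\mu_3<0$, it fails at $\beta=2$, and by continuity for slightly larger $\beta$. Under convexity, it holds at $\beta=2$ by Jensen's inequality.

For a two-point factor, take the values to be 0 and 1. Then $\mu_3=p(1-p)(2p-1)$, which is negative if $p<1/2$. Also, $C_\alpha(\tilde z)=\int_0^1q(\alpha s)\,ds$, where $q(t)=(1-p)/(pe^t+1-p)$. If $p\ge1/2$, then $q\le1/2$ for $t\ge0$, and so $q''=q(1-q)(1-2q)\ge0$. $\square$

We next determine how large a rare loss can make the threshold.

**Theorem 4** *Let $\Gamma(p)$ be the supremum of $\gamma(\tilde z)$ over known distributions whose smallest value has probability at least $p$, and let $L=\ln(1/p)$. As $p\to0$,*

$$\Gamma(p)=\Big(\frac14+o(1)\Big)\frac L{\ln L}.$$

*In particular, every known distribution with finite support has a finite threshold.*

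Proof. *Lower bound.* Let $\tilde z=-1$ with probability $p\le1/2$, and $\tilde z=0$ otherwise. For $\beta>\gamma(\tilde z)$, inequality (1) at $y=L/2$ and $\theta=1$ gives

$$\beta\,\mathbb E\ln\big(1-p+pe^{PL/(2\beta)}\big)\le\ln\big(1-p+pe^{L/2}\big)\le e^{-L/2}.$$

All terms of the expectation are nonnegative. Keeping only $P=j=\lceil2\beta\rceil$ gives $j!\ge e^{L/2-1}\ln(3/2)$. Hence $\beta\ge(1/4-o(1))L/\ln L$.

*A growth estimate.* Let $L\ge3$, and consider any distribution in the class. Let $\xi$ be a median of $\tilde z$ minus $\tilde z$. Its largest value $b\ge0$ has probability at least $p$. Define

$$\Lambda(t)=\ln\mathbb Ee^{t\xi},\qquad I(t)=t\Lambda'(t)-\Lambda(t).$$

The function $I$ is nonnegative and nondecreasing on $t\ge0$. Also $I\le L$, since $\Lambda'\le b$ and $\Lambda(t)\ge tb-L$. We show that

$$I(cs)\le18L\,c^2e^{c(L+1)/4}I(s)\qquad\text{for }c\ge1,\ s>0.\tag{5}$$

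Let $\varphi(u)=(u-1)e^u+1=u^2\int_0^1re^{ru}dr$, which increases as $u$ moves away from zero. Let $H(t)=\mathbb E\varphi(t\xi)$ and $h=\min\{1,H\}$. Direct calculation gives

$$I=\mathbb E\varphi(t\xi-\Lambda),\qquad H=e^\Lambda I+\varphi(\Lambda).$$

Since zero is a median of $\xi$, we have $e^\Lambda\ge1/2$ and $I\ge\varphi(-\Lambda)/2$. The first fact gives $I\le2H$. If $|\Lambda|\le1$, then $\varphi(\Lambda)\le e^2\varphi(-\Lambda)$, so $H\le(e+2e^2)I\le18I$. If $|\Lambda|>1$, then $I\ge\varphi(-1)/2>1/18$. Therefore $h/18\le I\le Lh$.

It remains to show that $h(cs)\le c^2e^{c(L+1)/4}h(s)$. Let $u=sb$, and note that $1-1/c\le c/4$. The integral form of $\varphi$ gives $H(cs)\le c^2e^{(c-1)u}H(s)$. This suffices if $u\le1$ or $u\le(L+1)/c$. In the remaining case,

$$H(s)\ge p\varphi(u)\ge e^{u-1-L}\ge e^{-(1-1/c)(L+1)}\ge e^{-c(L+1)/4},$$

which suffices because $h(cs)\le1$. This proves (5).

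*Upper bound.* Fix $\epsilon>0$, let $\beta=(1/4+\epsilon)L/\ln L$, and take $L$ large. We verify (4) at a given $\alpha$. Let $s=\alpha/(1+1/L)$, and note that $\frac d{d\theta}C_{1/\theta}(\tilde z)=I(1/\theta)$.

Consider the difference $C_{(P+1)\alpha/\beta}(\tilde z)-C_\alpha(\tilde z)$. It is nonnegative when $P+1\le\beta$, and it is at least $I(s)/(\alpha L)$ when $P=0$. When $P+1=j>\beta$, it is at least $-I(j\alpha/\beta)/\alpha$. Hence it is enough to show that

$$\sum_{j>\beta}\Pr(P+1=j)\,I(j\alpha/\beta)\le\frac{I(s)}{eL}.$$

Apply (5) with $c=(1+1/L)j/\beta\le j$, and use $\Pr(P+1=j)\le j(e/j)^j$. The left side is at most

$$18L\,I(s)\sum_{j>\beta}j^3(e\omega/\beta)^j,\qquad\omega=\exp\frac{(L+1)^2}{4L\beta}=L^{1/(1+4\epsilon)+o(1)}.$$

For large $L$ we have $e\omega/\beta\le1/2$. The last sum is then $o(L^{-2})$, uniformly over the class, and (4) follows. $\square$

## 6 Coefficients of Both Signs

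The reduction of Hall et al. (2009) separates $\rho^*=0$ from $\rho^*=\infty$, so it already excludes any finite ratio when signs are unrestricted. A single hedging project has the same effect, even with small numbers. Gondauri (2026) uses a similar device for one-factor variance minimization.

**Remark 1** Take an instance of Exact Cover by 3-Sets with $K=3q$ elements, and let each factor be $\pm1$ with equal probability. For each triple $T$, create a project with return $\sum_{k\in T}\tilde z_k$. Add one project with return $1-\sum_k\tilde z_k$. Require $q+1$ projects, and let $\tau=1$. No portfolio has mean above 1. Hence $\rho(S)=\infty$ if $\tilde\pi(S)$ is the constant 1, and $\rho(S)=0$ otherwise. The former is possible exactly when an exact cover exists.

We therefore consider the subproblem used by Hall et al. (2009), which maximizes the certainty equivalent at a given $\alpha$. Let $\sigma_i^2=\sum_k(r_i^k\Delta_k/2)^2$, where $\Delta_k$ is the range of $\tilde z_k$. For symmetric two-point factors, this is the variance of project $i$.

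Our rounding is a deterministic form of pivotal sampling (Deville and Tillé 1998). Chauvet and Ruiz-Gazen (2016) prove the related comparison between the variances of ordered pivotal sampling and sampling with replacement.

**Theorem 5** *Suppose that the distributions are known, the coefficients have arbitrary signs, and exactly $m$ projects must be selected. Given rationals $\alpha,\delta>0$, a deterministic algorithm finds a feasible $S$ with*

$$C_\alpha(\tilde\pi(S))\ge\max_{|T|=m}\Big\{C_\alpha(\tilde\pi(T))-\frac\alpha2\sum_{i\in T}\sigma_i^2\Big\}-\delta,$$

*in time polynomial in the input size and $\log(1/\delta)$. Unless P = NP, the constant $1/2$ cannot be reduced, even for symmetric $\pm1$ factors and $\delta=1$.*

Proof. Let $v_i=(r_i^0,\dots,r_i^K)$. For $y\in\mathbb R^{K+1}$, define a function and a seminorm by

$$Q(y)=y_0+\sum_{k\ge1}f_k(y_k,1/\alpha),\qquad\|y\|^2=\frac\alpha8\sum_{k\ge1}\Delta_k^2y_k^2.$$

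Then $\|v_i\|^2=\alpha\sigma_i^2/2$. The second derivative of $-f_k(\cdot,1/\alpha)$ is $\alpha$ times the variance of a distribution on the values of $\tilde z_k$, so it is at most $\alpha\Delta_k^2/4$. Hence $Q+\|\cdot\|^2$ is convex, and every bounded random vector $Y$ satisfies

$$\mathbb EQ(Y)\ge Q(\mathbb EY)-\mathbb E\|Y-\mathbb EY\|^2.\tag{6}$$

For an offset vector $u$, let

$$\Phi=Q\Big(u+\sum_ix_iv_i\Big)-\sum_ix_i\|v_i\|^2.$$

With $u=0$, maximize this concave function within $\delta/2$ over $\{x\in[0,1]^n:\sum_ix_i=m\}$, using the ellipsoid method.

We show by induction on $n$, for arbitrary $u$, $v_i$, $x$ and $m$, how to find $S$ with $|S|=m$ and $Q(u+\sum_{i\in S}v_i)\ge\Phi$. This is immediate if $x$ is integral. Otherwise two coordinates, say $x_1$ and $x_2$, are fractional. We replace these two projects by one merged project. For a random index $J\in\{1,2\}$ specified below, let $\bar v=\mathbb Ev_J$ and $s=\mathbb E\|v_J-\bar v\|^2$. Let $e_0$ be the unit vector of the intercept coordinate.

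*Case 1: $x_1+x_2\le1$.* Let $t=x_1+x_2$ and $\Pr(J=1)=x_1/t$. Give the merged project weight $t$ and vector $v=\bar v-se_0$. Then $\Phi$ is unchanged, since $t(\|\bar v\|^2+s)=x_1\|v_1\|^2+x_2\|v_2\|^2$.

Solve the smaller instance. If it selects the merged project, substitute the better of projects 1 and 2. By (6), this does not decrease $Q$.

*Case 2: $x_1+x_2>1$.* Let $t=x_1+x_2-1$ and $\Pr(J=1)=q=(1-x_1)/(1-t)$. Give the merged project weight $t$ and vector $v=\bar v+se_0$. Replace $u$ by $u+v_1+v_2-v$, and $m$ by $m-1$. The change in $\Phi$ is

$$x_1\|v_1\|^2+x_2\|v_2\|^2-t\|\bar v\|^2-(1-t)s.$$

This is nonnegative, because $x_1=t+(1-t)(1-q)$ and $x_2=t+(1-t)q$, while

$$\|\bar v\|^2\le\|v_1\|^2+\|v_2\|^2,\qquad s=(1-q)\|v_1\|^2+q\|v_2\|^2-\|(1-q)v_1+qv_2\|^2.$$

Solve the smaller instance. If it selects the merged project, select both original projects, which gives the same value of $Q$. Otherwise select the better one. By (6), applied to the random omission of project $J$, this does not decrease $Q$.

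All vectors have polynomial encoding length. There are at most $n$ comparisons, so evaluating $Q$ within $\delta/(4n)$ loses at most $\delta/2$.

For the lower bound, fix $b<1/2$, and let $g(y)=-\alpha^{-1}\ln\cosh(\alpha y)$. As $\alpha\to0$, we have $g(1)/\alpha\to-1/2$ and $\mathbb Eg(P)/\alpha\to-\mathbb EP^2/2=-1$. Fix a rational $\alpha$ for which $c=g(1)-b\alpha>\mathbb Eg(P)$, and apply Lemma 3.

The portfolio $T$ of the Yes case has $\sum_{i\in T}\sigma_i^2=K$. A guarantee with constant $b$ would therefore give a certainty equivalent of at least $(r+c)K-1$. In the No case, every certainty equivalent is below $\tau_0K$. For large $K$, this separates the two cases. $\square$

## 7 Concluding Remarks

This paper sharpens the intractability result of Hall et al. (2009) into an exact approximation threshold, for finitely supported factors, nonnegative coefficients, no interactions and a matroid constraint.

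The results have three implications. First, in this setting an efficient procedure can keep the manager's target, and needs to concede only a multiple of the risk aversion level that depends on the factor distributions alone. Second, negative skewness makes selection strictly harder, although the threshold grows very slowly with the rarity of the worst outcome. Third, the possibility of hedging removes every multiplicative guarantee, but under a cardinality constraint and known distributions an additive guarantee remains.

Several questions are left open. First, we do not treat a matroid and a budget together. Second, our lower bound uses many factors, and better ratios may be available when only a few are shared. Third, it would be useful to identify interactions between projects that preserve the threshold. Finally, the proof of Theorem 2 uses rational worst-case means, so it does not cover Kullback–Leibler ambiguity sets.

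## References

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 501–555.

Aumann, R.J., R. Serrano. 2008. An economic index of riskiness. *Journal of Political Economy* 116, 810–836.

Barman, S., O. Fawzi, P. Fermé. 2021. Tight approximation guarantees for concave coverage problems. *Proceedings of STACS*. arXiv:2010.00970.

Brown, D.B., M. Sim. 2009. Satisficing measures for analysis of risky positions. *Management Science* 55, 71–84.

Chauvet, G., A. Ruiz-Gazen. 2016. A comparison of pivotal sampling and unequal probability sampling with replacement. arXiv:1609.02688.

Chekuri, C., S. Khanna. 2005. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing* 35, 713–728.

Chekuri, C., J. Vondrák, R. Zenklusen. 2010. Dependent randomized rounding via exchange properties of combinatorial structures. *Proceedings of FOCS*, 575–584.

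Deville, J.-C., Y. Tillé. 1998. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 89–101.

Dudycz, S., P. Manurangsi, J. Marcinkowski, K. Sornat. 2020. Tight approximation for proportional approval voting. *Proceedings of IJCAI*.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 634–652.

Gondauri, D. 2026. Structural complexity of one-factor sparse portfolio selection: Exact algorithms, parameterized hardness, and restricted circuit lower bounds. arXiv:2609.17626.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hall, N.G., Z. Long, J. Qi, M. Sim. 2009. A satisficing model for project selection. Working paper.

Hall, N.G., D.Z. Long, J. Qi, M. Sim. 2015. Managing underperformance risk in project portfolio selection. *Operations Research* 63, 660–675.

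Makarychev, K., M. Sviridenko. 2018. Solving optimization problems with diseconomies of scale via decoupling. *Journal of the ACM* 65. arXiv:1404.3248.

Paccagnan, D., M. Gairing. 2021. In congestion games, taxes achieve optimal approximation. *Proceedings of EC*. arXiv:2105.07480.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27, 763–803.

Sviridenko, M., J. Vondrák, J. Ward. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research* 42, 1197–1218.
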